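\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tabularx,booktabs,ragged2e}
\newcolumntype{L}{>{\RaggedRight\arraybackslash}X}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\begin{frontmatter}

\title{Partial Path Interception by Counting and Minimum Cuts:
Short Proofs of the Complexity Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

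\begin{abstract}
In partial path interception (PPI), vertices of a directed acyclic graph
are deleted at minimum cost until at most \(k\) of its \(n\) terminals can
reach a given sink. Xu (2026) classified this problem by cost model, depth
and fan-out, and gave a randomized
\(\min\{t,\widetilde O(\sqrt n)\}\)-approximation, where \(t=n-k\).
We give short, self-contained proofs of the classification and of the
approximation guarantee.
For approximation, \(n+1\) minimum cuts replace randomized submodular
optimization and give the deterministic ratio \(\min\{t,1+\sqrt k\}\).
At depth two, with the sources as terminals, an exchange argument replaces
random separation when terminals are undeletable and have bounded fan-out.
In the same setting, an edge count determines the unit-cost optimum when
intermediate vertices have in-degree at most two, and a reduction without
gadgets shows that in-degree three makes the unit-cost problem W[1]-hard in
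\(k\). This implies Xu's depth-three hardness theorem and answers the
depth-two question left open there.
One variable-elimination argument replaces three dynamic programs.
\end{abstract}

\begin{keyword}
Partial path interception \sep minimum cuts \sep approximation algorithms
\sep parameterized complexity
\MSC[2020] 68Q25 \sep 68R10 \sep 90C27 \sep 05C85
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

A query that is derived from many premises is lost as soon as one premise
it needs is erased. Storing intermediate results protects against this,
because a premise is no longer needed once each of its dependency paths to
the query meets a stored object. \citet{xu2026} showed that, under
conjunctive derivations and independent erasures, the cheapest store
meeting a reliability target is the solution of a graph problem called
\emph{partial path interception} (PPI). One deletes vertices of minimum
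total cost so that at most \(k\) of the \(n\) terminals, or \emph{leaves},
still reach a sink \(q\). Equivalently, at least \(t=n-k\) leaves must be
cut off.

Xu's analysis of PPI draws on bicriteria submodular optimization, random
separation with universal sets, a maximum-closure argument, a copy gadget,
and three dynamic programs. This paper reaches the same conclusions, and
some stronger ones, by counting and by minimum cuts.

\subsection{Problem and contributions}
\label{subsec:contributions}

No single statement in \citet{xu2026} is labeled as the main theorem. We
take the main theorem to be the classification named in its title. This
consists of NP-completeness, the exact algorithms, the results summarized
in its Figure~3, and the approximation guarantee for general DAGs. We prove
all of these, in the following form. An instance is \emph{canonical} if
every vertex reaches \(q\) and the leaves are exactly the sources. The
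depth, degree and path restrictions below refer to canonical instances.

\begin{enumerate}[leftmargin=6mm]
\item
\emph{Structural and parameterized complexity.}
With unit costs, PPI is NP-complete at depth two, even if each leaf has
exactly two paths to \(q\) (Proposition~\ref{prop:np}).
It is fixed-parameter tractable (FPT) in treewidth, and polynomial under
unique paths or individual coverage (Theorem~\ref{thm:tw},
Corollary~\ref{cor:trees}).
For the parameter \(k\), the weighted problem lies in XP, is W[1]-hard at
depth two, and under the Exponential Time Hypothesis (ETH) cannot be solved
in time \(f(k)|I|^{o(k)}\)
(Proposition~\ref{prop:xp}, Theorem~\ref{thm:hard}).
At depth two, if leaves are undeletable and have fan-out at most \(p\),
time \(2^{O(pk)}|I|^{O(1)}\) suffices (Theorem~\ref{thm:fpt}).

\item
\emph{The effect of unit costs.}
At depth two, intermediate in-degree at most two gives a closed formula and
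a linear-time algorithm (Theorem~\ref{thm:two}).
In-degree three gives W[1]-hardness in \(k\), and so does depth three with
leaf out-degree one (Theorem~\ref{thm:hard}).

\item
\emph{Approximation.}
On every feasible instance, \(n+1\) minimum cuts give a deterministic
\(\min\{t,1+\sqrt k\}\)-approximation (Theorem~\ref{thm:approx}).
\end{enumerate}

The simplifications lie in Theorems~\ref{thm:tw},
\ref{thm:hard}(ii), and \ref{thm:fpt}--\ref{thm:approx}.
Propositions~\ref{prop:np} and~\ref{prop:xp} and
Theorem~\ref{thm:hard}(i) use Xu's constructions and are proved here for
completeness. No lemma of \citet{xu2026} is assumed.

The approximation ratio and the unit-cost hardness at depth two are
stronger than Xu's statements. We also confirm Xu's conjecture that the
unit-cost depth-two problem is FPT in \(k\) when each leaf has two
out-neighbors (Corollary~\ref{cor:conj}). We do not revisit the
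dual-gammoid identity, the conditional inapproximability results, or the
extensions to workloads, AND--OR graphs and coded storage. The
classification does not need them.

\subsection{Related work}
\label{subsec:related}

\paragraph*{Partial cuts and minimum union}
Xu's approximation iterates the sampling algorithm of
\citet{svitkina2011}. The closest precursor of our algorithm is the
deterministic \(2\sqrt m\)-approximation of \citet{chlamtac2016} for
minimum union on \(m\) sets. It repeatedly extracts a least-expanding
subfamily and finishes with the smallest remaining sets. We keep that
finishing step and replace the iteration by one penalized cut. Moving a
size constraint into the cut objective is the Lagrangian method, which
\citet{hayrapetyan2005} applied to unbalanced cuts. We read the penalty off
the single-leaf cuts, so no search for a multiplier is needed.

\paragraph*{Fixed-cardinality optimization}
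Xu's fan-out algorithm uses random separation \citep{cai2006},
derandomized by universal sets \citep{naor1995}. \citet{bonnet2013} avoid
random separation in bounded-degree graphs by exchanging a connected piece
of a solution for a best piece of the same size; for maximum degree
\(\Delta\) their running time is \((\Delta k)^{2k}\) up to polynomial
factors. Single-exponential algorithms for related problems are given by
\citet{shachnai2014} and \citet{komusiewicz2015}. We use the exchange idea
of Bonnet et al.\ to shorten the list of pieces once, after which
exhaustive search is fast enough.

\paragraph*{Reductions and structural tools}
Counting the vertices and edges of a clique together is a familiar device
in hardness proofs for separation problems \citep{marx2006} and for
\textsc{Hall Set} \citep{gaspers2012}. Our unit-cost reduction adapts it.
The edge count in Theorem~\ref{thm:two} is the one behind the rank function
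of bicircular matroids \citep{matthews1977}. Variable elimination is
classical \citep{bertele1972,dechter1999}; we apply it to Xu's three-state
certificates.

\subsection{Organization}

Section~\ref{sec:model} gives the definitions and two lemmas.
Section~\ref{sec:law} derives the link to caching.
Section~\ref{sec:classification} proves the classification, and
Section~\ref{sec:discussion} concludes.

\section{Model and Preliminaries}
\label{sec:model}

\subsection{The Partial Path Interception Problem}

\begin{definition}[PPI]
An instance \(I\) consists of a DAG \(G=(V,E)\), a sink \(q\), a set of
leaves \(V_0\subseteq V\setminus\{q\}\), an integer \(k\ge0\), and a cost
\(c(v)\in\mathbb Q_{\ge0}\cup\{\infty\}\) for each \(v\ne q\). Vertices of
infinite cost are \emph{forbidden}. For \(S\subseteq V\setminus\{q\}\), a
leaf is \emph{exposed} if it lies outside \(S\) and reaches \(q\) in
\(G-S\), and \emph{blocked} otherwise. Let \(\Exp(S)\) be the set of
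exposed leaves. The set \(S\) is \emph{feasible} if \(c(S)<\infty\) and
\(|\Exp(S)|\le k\), and \(\OPT\) is the least cost of a feasible set. The
decision version asks whether \(\OPT\le\theta\) for a given budget
\(\theta\).
\end{definition}

Our \(k\) is the residual threshold \(N^*\) of \citet{xu2026}. Leaves that
cannot reach \(q\) in \(G\) are dropped from \(V_0\). We put \(n:=|V_0|\)
and \(t:=n-k\). The algorithms assume \(t\ge1\), since otherwise the empty
set is optimal. Running times count arithmetic operations on numbers of
polynomial length. \emph{Unit costs} means that \(c(v)=1\) for all
\(v\ne q\).

\begin{definition}[Depth and layers]
The \emph{depth} is the largest number of arcs on a path to \(q\). In a
canonical instance of depth at most two, the vertices outside
\(V_0\cup\{q\}\) are called \emph{intermediate} and form the set \(V_1\).
Each of them has a nonempty set of in-neighbors, all leaves, and has \(q\)
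as its only out-neighbor. An arc from a leaf to \(q\) is \emph{direct}. The
\emph{fan-out} of a leaf counts its out-neighbors in \(V_1\).
\end{definition}

\subsection{Penalized Cuts and Leaf Expansion}

A cheapest vertex set that avoids \(q\) and meets every path from a given
vertex set to \(q\) can be found by one minimum-cut computation, after
splitting each vertex into an arc \citep{ford1962}.

\begin{lemma}[Penalized cut]
\label{lem:cut}
Given penalties \(\pi:V_0\to\mathbb Q_{\ge0}\cup\{\infty\}\), one minimum
cut finds a set \(S\subseteq V\setminus\{q\}\) that minimizes
\(c(S)+\pi(\Exp(S))\).
\end{lemma}

\begin{proof}
For each leaf \(b\), add a vertex \(b'\) of cost \(\pi(b)\) and an arc
\(b'\to b\). A set with old part \(S\) separates all new vertices from
\(q\) exactly when it contains \(b'\) for every \(b\in\Exp(S)\).
\end{proof}

\begin{lemma}[Leaf expansion]
\label{lem:expand}
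In a canonical instance, replace each leaf \(b\) by an out-tree \(T_b\)
rooted at \(b\) whose vertices all cost \(c(b)\), and move the tail of each
old arc leaving \(b\) to any vertex of \(T_b\). Then \(\OPT\) is unchanged.
\end{lemma}

\begin{proof}
An old feasible set remains feasible. In a new feasible set, replacing the
deleted vertices of \(T_b\) by \(b\) neither raises the cost nor exposes a
leaf, and doing so for all \(b\) gives an old feasible set.
\end{proof}

\section{The Exact Single-Query Law}
\label{sec:law}

In the caching model, \(G\) is canonical, its leaves are premises, and some
objects are given, either as surviving premises or as members of a cache
\(S\). A leaf is \emph{available} exactly when it is given. Any other
vertex is available exactly when it is given or all its in-neighbors are
available. The cache may contain objects outside \(G\), and it may contain
\(q\), in which case \(\Exp(S)=\varnothing\).

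\begin{proposition}[{\citealp[Theorem~3.1]{xu2026}}]
The query \(q\) is available if and only if every leaf in
\(\Exp(S\cap V)\) survives. If leaves are erased independently with
probability \(\varepsilon\), this has probability
\((1-\varepsilon)^{|\Exp(S\cap V)|}\).
\end{proposition}

\begin{proof}
A vertex is unavailable exactly when it lies outside \(S\) and either is an
erased leaf or has an unavailable in-neighbor. The vertices reachable in
\(G-S\) from an erased leaf satisfy the same recursion, and on a DAG the
recursion has a unique solution.
\end{proof}

A lower bound on the recovery probability is therefore an upper bound on
the number of exposed leaves.

\section{Complexity and Algorithms for PPI}
\label{sec:classification}

The hardness proofs start from \textsc{Clique}, which asks whether a simple
graph \(H=(V_H,E_H)\) has a clique on \(\kappa\) vertices. This problem is
NP-complete \citep{karp1972} and W[1]-hard in \(\kappa\)
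\citep{cygan2015}. Under ETH it has no \(f(\kappa)|V_H|^{o(\kappa)}\)-time
algorithm for any computable \(f\) \citep{chen2006}. Put \(m:=|E_H|\) and
\(\mu:=\binom{\kappa}{2}\). We may assume that \(\kappa\ge4\), that
\(m\ge\mu\), and that \(H\) has no isolated vertex.

\subsection{NP-Completeness}

\begin{proposition}[Two paths per leaf]
\label{prop:np}
Unit-cost PPI is NP-complete on canonical depth-two instances in which
every leaf has exactly two paths to \(q\).
\end{proposition}

\begin{proof}
A graph search tests feasibility, so the problem is in NP. Take
\(V_0=E_H\) and \(V_1=V_H\), with an arc from each edge to its two ends and
from each vertex of \(V_1\) to \(q\). Set \(t=\mu\) and \(\theta=\kappa\).
Deleting a \(\kappa\)-clique blocks \(\mu\) leaves.

Conversely, a set of at most \(\kappa\) vertices, \(a\) of them
intermediate, blocks at most \(\binom a2+\kappa-a\) leaves. This expression
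is convex in \(a\), so for \(a\le\kappa-1\) it is at most
\(\max\{\kappa,\mu-\kappa+2\}<\mu\). A solution therefore consists of
\(\kappa\) vertices of \(H\) that span \(\mu\) edges.
\end{proof}

\subsection{Exact Algorithms}

\begin{theorem}[Bounded treewidth]
\label{thm:tw}
Let \(a:=\min\{k,t\}+1\). Given a tree decomposition of the underlying
undirected graph with width \(w\) and \(O(|V|)\) bags, PPI can be solved in
time \(O(3^{w+1}(w+1)a^2|V|)\).
\end{theorem}

\begin{proof}
Label each vertex \(\mathsf D\) (deleted), \(\mathsf R\) or \(\mathsf O\).
Call a labeling \emph{valid} if \(q\) has label \(\mathsf R\) and no arc
goes from \(\mathsf O\) to \(\mathsf R\). In a valid labeling, every vertex
with an undeleted path to \(q\) has label \(\mathsf R\), as one sees by
following the path backward. For any deleted set, giving label
\(\mathsf R\) to exactly those vertices is valid. So we seek a cheapest
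valid labeling in which at most \(k\) leaves have label \(\mathsf R\), or
equivalently at least \(t\) leaves do not. Count the first kind of leaf if
\(k\le t\), and the second kind otherwise. Feasibility is then determined
by a counter whose additions are capped at \(a\).

A \emph{table} on \(X\subseteq V\) assigns a cost to each labeling of \(X\)
and each counter value. Tables are multiplied, labeling by labeling, by
\((\min,+)\) convolution in the counter. Give each vertex a table recording
its cost and count, and each arc a table with cost and count zero. All
other entries are \(\infty\), as are those that violate validity. We need
the product of these tables, minimized over all labelings. Since
multiplication distributes over minima, we may \emph{eliminate} a vertex
\(v\): replace the tables involving \(v\) by their product, minimized over
the label of \(v\).

Root the decomposition, process the bags from the bottom up, and eliminate
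each vertex at the highest bag containing it. The vertex set of each table
always lies in an unfinished bag, because what remains of a finished bag
lies in its parent. When \(v\) is eliminated, only one unfinished bag
contains it, so the product involves at most \(w+1\) vertices. In total
there are \(2|V|+|E|=O((w+1)|V|)\) tables. Each enters one product, at cost
\(O(3^{w+1}a^2)\). Backpointers give an optimal set.
\end{proof}

For a graph of treewidth \(w\), a decomposition of width at most \(5w+4\)
can be found in time \(2^{O(w)}|V|\) \citep{bodlaender2016}. Hence PPI is
FPT in treewidth.

An instance has \emph{individual coverage} if every vertex reaches \(q\)
and every leaf blocked by a set \(S\) of finite cost is already blocked by
a single vertex of \(S\).

\begin{corollary}[Unique paths and individual coverage]
\label{cor:trees}
PPI can be solved in time \(O(a^2|V|)\) on canonical instances in which
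each leaf has one path to \(q\). Under individual coverage the same bound
holds once the postdominator tree has been computed.
\end{corollary}

\begin{proof}
In the first case, a vertex with two out-neighbors would give some leaf two
paths, so \(G\) is a tree. In the second case, use the postdominator tree,
which is the dominator tree of the reversed graph rooted at \(q\) and is
computable in polynomial time \citep{lengauer1979}. Its defining property
is that the tree path from \(b\) to \(q\) consists of the vertices lying on
all \(b\)-to-\(q\) paths of \(G\). Replacing \(G\) by this tree, directed
toward \(q\), thus preserves \(\Exp(S)\) for all \(S\) of finite cost. In
both cases, apply Theorem~\ref{thm:tw} with \(w=1\).
\end{proof}

\subsection{Parameterization by the Residual Threshold}

\begin{proposition}[Enumeration]
\label{prop:xp}
PPI can be solved with \(\binom nk\) minimum cuts, so it is in XP for the
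parameter \(k\).
\end{proposition}

\begin{proof}
For each set \(A\) of \(k\) leaves, apply Lemma~\ref{lem:cut} with penalty
zero on \(A\) and infinite penalty elsewhere. The least value is \(\OPT\).
\end{proof}

\begin{theorem}[Residual-threshold hardness]
\label{thm:hard}
PPI is W[1]-hard in \(k\) on canonical depth-two instances of each of the
following kinds.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Costs are polynomially bounded positive integers, and intermediate
vertices have in-degree two. Here ETH excludes time \(f(k)|I|^{o(k)}\).
\item Costs are unit, and intermediate vertices have in-degree three. Here
ETH excludes time \(f(k)|I|^{o(\sqrt k)}\).
\end{enumerate}
For each cost model, the same conclusions hold on canonical instances with
leaf out-degree one, even if the depth is three, or alternatively if all
out-degrees are at most two.
\end{theorem}

\begin{proof}
Take \(V_H\) as leaves. For each edge \(e=uv\), add a vertex \(w_e\) of
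cost one, with arcs \(u\to w_e\), \(v\to w_e\) and \(w_e\to q\). Set
\(\theta=m-\mu\).
For (i), give the leaves cost \(m+1\) and set \(k=\kappa\).
For (ii), add a leaf \(p_e\) with an arc \(p_e\to w_e\) for each edge,
give all leaves cost one, and set \(k=\kappa+\mu\).

Given a \(\kappa\)-clique, delete \(w_e\) for the \(m-\mu\) edges not
contained in it. Exactly \(k\) leaves stay exposed.

Conversely, let \(S\) be feasible with \(c(S)\le\theta\). Put
\(j:=|S\cap V_H|\), which is zero in case (i). Let \(F\) be the set of
edges \(e\) for which neither \(w_e\) nor, in case (ii), \(p_e\) lies in
\(S\), and let \(V(F)\) be the set of their ends. The budget gives
\(|F|\ge\mu+j\). In case (i), all of \(V(F)\) is exposed. In case (ii), the
number of exposed leaves is at least
\[
  (|V(F)|-j)+|F|\ \ge\ |V(F)|+\mu .
\]
In both cases \(|V(F)|\le\kappa\) and \(|F|\ge\mu\), so \(F\) is the edge
set of a \(\kappa\)-clique. The lower bounds follow because \(k=\kappa\) in
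(i) and \(k=\Theta(\kappa^2)\) in (ii).

For the last sentence, apply Lemma~\ref{lem:expand}. To get depth three,
let \(T_b\) be one arc whose head carries all old arcs of \(b\). To get
out-degree at most two, let \(T_b\) be a path on which each vertex after
\(b\) carries one old arc.
\end{proof}

\begin{theorem}[Bounded fan-out]
\label{thm:fpt}
Consider canonical instances of depth at most two in which all leaves are
forbidden and have fan-out at most \(p\), where \(p\ge1\). In time
\(2^{O(pk)}|I|^{O(1)}\) one can find an optimal set or decide that no
feasible set exists. The same bound holds for the decision version when
the leaves cost more than the budget.
\end{theorem}

\begin{proof}
Leaves above the budget can be treated as forbidden. Subdivide each direct
arc by a forbidden vertex, so that fan-outs are at most \(d:=p+1\). Then
give the forbidden intermediate vertices a finite cost greater than the sum
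of all other finite costs. The original instance is infeasible exactly when
an optimum now deletes one of them. If \(F\subseteq V_1\) is the set of
undeleted intermediate vertices, the exposed leaves form its
in-neighborhood \(N^-(F)\). So we must maximize \(c(F)\) subject to
\(|N^-(F)|\le k\).

A \emph{piece} is a nonempty set \(P\subseteq V_1\) such that
\(P\cup N^-(P)\) induces a weakly connected graph. Its leaves are
\(N^-(P)\), and its \emph{size} is \(|N^-(P)|\). A \emph{packing} is a
family of pieces with disjoint leaf sets and total size at most \(k\). The
permitted sets \(F\) are exactly the unions of packings, so we need a
packing of maximum total cost.

Each leaf belongs to at most \(2^{ds}\) pieces of size \(s\). Indeed,
explore the piece from that leaf in breadth-first order, and record at each
of its \(s\) leaves, in \(d\) bits, which out-neighbors lie in the piece.
The record determines the piece. Decoding all records lists the pieces of
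size at most \(k\) in time \(2^{dk}|I|^{O(1)}\).

For each \(s\le k\), \emph{retain} the \(k2^{ds}\) most costly pieces of
size \(s\), or all of them if there are fewer. Suppose an optimal packing
uses an unretained piece \(P\) of size \(s\). Its other pieces have fewer
than \(k\) leaves in total, and these belong to fewer than \(k2^{ds}\)
pieces of size \(s\). Some retained piece of size \(s\) avoids them and can
replace \(P\) without loss. Hence some optimal packing uses only retained
pieces.

Finally, put \(z:=2^{-d-1}\). Each family of retained pieces with total
size at most \(k\) contributes a term of at least \(z^k\) to the expansion
of
\[
  \prod_{P\text{ retained}}\bigl(1+z^{|N^-(P)|}\bigr)
  \ \le\ \exp\Bigl(\sum_{s\ge1}k2^{ds}z^s\Bigr)\ =\ \mathrm e^{k}.
\]
There are thus at most \((\mathrm e\,2^{d+1})^k\) such families. List them
by backtracking and return the best packing.
\end{proof}

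The next result is not part of the classification. It was conjectured in
\citet[Section~4.5]{xu2026}.

\begin{corollary}[Unit costs and leaf out-degree two]
\label{cor:conj}
Unit-cost PPI can be solved in time \(2^{O(k)}|I|^{O(1)}\) on canonical
instances of depth at most two whose leaves have out-degree at most two.
\end{corollary}

\begin{proof}
Subdivide the direct arcs, using Lemma~\ref{lem:expand}. Let \(S\) be an
optimal set with as few leaves as possible. If it has none,
Theorem~\ref{thm:fpt} finds an optimum. So let \(b\in S\) be a leaf.

Suppose some leaf \(b'\) has exactly one out-neighbor \(x\notin S\). If
\(b'\in S\), exchange \(b'\) for \(x\), which exposes no leaf. Otherwise
exchange \(b\) for \(x\), which blocks the exposed leaf \(b'\) and exposes
at most \(b\). Either exchange contradicts the choice of \(S\).

Thus each leaf has all or none of its out-neighbors in \(S\), and
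\(S\cap V_1\) consists of the intermediate vertices of some weak components
of \(G-q\). If these components have \(j\) leaves, then \(\max\{t-j,0\}\)
further leaf deletions are necessary and sufficient. A knapsack computation
finds the cheapest choice of components for each \(j\). Return the best of
these sets and the one from Theorem~\ref{thm:fpt}.
\end{proof}

For the last result of this subsection, suppose that the instance is
canonical of depth at most two and that intermediate vertices have
in-degree at most two. Form a multigraph \(M\) on \(V_0\). Each
intermediate vertex becomes an edge or loop on its in-neighbors, and each
direct arc becomes a loop.

\begin{theorem}[Unit costs and in-degree two]
\label{thm:two}
Under these assumptions and with unit costs, \(\OPT=t-h\), where \(h\) is
the largest number of tree components of \(M\) that together have at most
\(t\) vertices. An optimal set can be found in time \(O(|V|+|E|)\).
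\end{theorem}

\begin{proof}
A tree component has no loop, so its edges are intermediate vertices.
Deleting them blocks its leaves, at a cost one less than their number. Do
this for the \(h\) smallest tree components, and delete other leaves until
\(t\) are blocked. The cost is \(t-h\), and bucket sorting the components
by size makes the procedure linear.

Conversely, let \(S\) be feasible, let \(Y\) be a set of exactly \(t\)
blocked leaves, and put \(Z:=Y\setminus S\). Every edge of \(M\) that meets
\(Z\) is an intermediate vertex in \(S\). A component \(C\) of \(M[Z]\)
meets at least \(|C|\) edges of \(M\), unless it is a tree component of
\(M\), in which case it meets \(|C|-1\). There are at most \(h\) such
exceptions, and no edge meets two components of \(M[Z]\). Hence
\(|S|\ge|Y\cap S|+|Z|-h=t-h\).
\end{proof}

\subsection{Approximation}

We now allow arbitrary DAGs and costs, including forbidden vertices.

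\begin{theorem}[Approximation by minimum cuts]
\label{thm:approx}
On every feasible instance, a deterministic algorithm using \(n+1\) minimum
cuts finds a feasible set of cost at most
\(\min\{t,1+\sqrt k\}\cdot\OPT\).
\end{theorem}

\begin{proof}
For each leaf \(b\), compute a cheapest set \(C_b\) that blocks \(b\). Let
\(Y\) consist of \(t\) leaves with the smallest values \(c(C_b)\), and let
\(\gamma\) be the largest of these \(t\) values. An optimal set blocks at
least \(t\) leaves, so \(\gamma\le\OPT\). The set \(\bigcup_{b\in Y}C_b\)
is feasible and costs at most \(t\cdot\OPT\).

For a second solution, put \(\rho:=1+\lfloor\sqrt k\rfloor\) and
\(\lambda:=\gamma/\rho\). Use Lemma~\ref{lem:cut} to find \(S\) minimizing
\(c(S)+\lambda|\Exp(S)|\), and put \(d:=|\Exp(S)|-k\). Comparison with an
optimal set gives
\begin{equation}
  c(S)+\lambda d\le\OPT .
  \label{eq:lagrange}
\end{equation}
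If \(d\le0\), then \(S\) is feasible. Since \(d\ge-k\) and
\(\rho>\sqrt k\),
\[
  c(S)\le\OPT+\lambda k\le(1+k/\rho)\,\OPT\le(1+\sqrt k)\,\OPT .
\]
If \(d>0\), then \(S\) blocks only \(t-d\) leaves, so at least \(d\) leaves
of \(Y\) are exposed. Adding \(C_b\) for \(d\) of them gives a feasible
set. By \eqref{eq:lagrange}, its cost is at most
\[
  c(S)+\gamma d\le\rho\,\bigl(c(S)+\lambda d\bigr)\le(1+\sqrt k)\,\OPT .
\]
Return the cheaper of the two solutions.
\end{proof}

\begin{remark}[Comparison of the ratios]
The randomized guarantee in \citet[Proposition~4.7]{xu2026} is the minimum
of \(t\) and \(O\bigl(\sqrt{n/\log(2+n)}\,(1+\log t)\bigr)\).
Theorem~\ref{thm:approx} implies this bound. If \(t\le n^{1/4}\), our ratio
is at most \(t=O(\sqrt{n/\log(2+n)})\). Otherwise
\(1+\log t=\Omega(\log(2+n))\), and our ratio is at most \(1+\sqrt n\).
\end{remark}

\subsection{Summary and Open Problems}

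Table~\ref{tab:summary} matches each result with its counterpart in
\citet{xu2026}.

\begin{table}[ht]
\centering
\footnotesize
\caption{The two proofs of the classification. Numbers in the first column
refer to \citet{xu2026}.}
\label{tab:summary}
\begin{tabularx}{\textwidth}{@{}L L L@{}}
\toprule
Statement & Original proof & Proof here\\
\midrule
Approximation (Props.~4.6, 4.7) &
Submodularity, randomized bicriteria algorithm, bound guessing, halving
rounds &
Single-leaf cuts and one penalized cut (Theorem~\ref{thm:approx})\\
\addlinespace
Bounded fan-out (Thm.~4.5) &
Random separation, knapsack, universal sets &
Exchange and exhaustive search (Theorem~\ref{thm:fpt})\\
\addlinespace
Unit costs, in-degree two (Cor.~4.3, via Prop.~4.5) &
Submodular reformulation, maximal minimizer, forest analysis &
One edge count (Theorem~\ref{thm:two})\\
\addlinespace
Unit-cost hardness (Thm.~4.6) &
Hubs, copy gadget and case analysis at depth three &
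One extra leaf per edge at depth two (Theorem~\ref{thm:hard})\\
\addlinespace
Exact algorithms (Thms.~4.1--4.3) &
Three dynamic programs &
One elimination argument (Theorem~\ref{thm:tw},
Corollary~\ref{cor:trees})\\
\addlinespace
NP-completeness, XP, weighted hardness (Props.~4.1--4.3, Thm.~4.4) &
\textsc{Clique} reductions and enumeration &
The same ideas, condensed (Propositions~\ref{prop:np}, \ref{prop:xp},
Theorem~\ref{thm:hard})\\
\bottomrule
\end{tabularx}
\end{table}

Theorem~\ref{thm:hard}(ii) and Corollary~\ref{cor:conj} answer both parts
of the second open problem in \citet[Section~4.5]{xu2026}. The other three
problems are not settled here. They concern bounded reachable regions, the
exact ETH exponent for unit costs, and a ratio \(o(t)\) independent of
\(n\). We also leave open the unit-cost depth-two problem with deletable
leaves and a fixed fan-out bound \(p\ge3\).

\section{Discussion and Conclusion}
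\label{sec:discussion}

\paragraph*{External results}
The proofs rely on minimum cuts and on the standard hardness of
\textsc{Clique}. Published algorithms for tree decompositions and dominator
trees serve only to prepare the input of Theorem~\ref{thm:tw}.

\paragraph*{Conclusion}
At depth two and with unit costs, the boundary for the parameter \(k\) lies
between intermediate in-degree two, which is solvable in linear time, and
in-degree three, which is W[1]-hard. On general DAGs, one penalized cut
repaired by single-leaf cuts is within a factor \(1+\sqrt k\) of the
optimum. For a fixed erasure probability and reliability target, \(k\) is
a constant, and so is this ratio.

\end{document}
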